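# Solving multi-mode Dynkin games by optimal switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical Dynkin game is the two-mode case of a zero-sum game in which two players operate the same switching system, from different modes, until they first occupy the same mode. This paper studies that game on a finite horizon, for finitely many modes and signed càdlàg switching costs of class $[D]$ which satisfy the triangle inequality and are consistent with the terminal rewards. Mokobodzki's condition is not assumed, so the switching problem may have infinite value. If the modes joined by cost-free loops never form two separate groups, the game has a value, equal to the limit of differences of discrete-time switching values. This condition is automatic for two or three modes and cannot be dropped for four or more. If all loops have positive cost, also at left limits, we give a necessary and sufficient condition for a saddle point to exist from every initial position. The first switching times then provide one.

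**MSC2020 Classification:** 91A55, 60G40, 91A15, 93E20.

**Key words:** Dynkin games, optimal switching, saddle points, Snell envelope, Mokobodzki's condition, free loops.

## 1 Introduction

The papers [7, 8] relate two-mode optimal switching to Dynkin games, and Martyr [15, Theorem 4.4] gave this relation the following form. If $Y^1$ and $Y^0$ are the values of a two-mode switching problem, then $Y^1-Y^0$ is the value of the associated Dynkin game, and the two first switching times are a saddle point. In that theorem the filtration and the costs are quasi-left-continuous, the data are square-integrable, and a round trip between the modes has positive cost. The switching values must also be integrable, which is a form of Mokobodzki's condition (see Example 6.1).

For two modes, much is known under weaker hypotheses. Irregular payoffs are treated under Mokobodzki's condition in [6, 13]. That condition is removed in [14] for bounded payoffs and in [11, 12] for càdlàg payoffs of class $[D]$, where saddle points are obtained under a sign condition on the jumps. Zero-sum switching games with more modes are studied in [3, 9]. Their costs are non-negative, so Mokobodzki's condition holds trivially, and free loops are excluded.

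This paper extends the theorem of [15] to $m$ modes without Mokobodzki's condition. Each player operates a copy of the system, $MIN$ pays $MAX$ the difference of their earnings, and play stops when the two modes coincide. We call this the *meeting game*. For $m=2$ it is the Dynkin game of [15]. Under the standing Assumption 3.1 we prove the following.

1. Suppose that the modes joined by free loops form at most one class at every time and at every left limit. Then the game has a value $V^{ij}$, which is the limit of differences of discrete-time switching values, even if these diverge individually (Theorem 4.5). The hypothesis always holds for $m\le3$. Every pattern of free loops with two classes admits a game without a value (Example 6.2).
2. Suppose that there are no free loops, also at left limits. Then saddle points exist from all initial positions if and only if a condition on the predictable jumps of $V$ holds, and in that case the first switching times form one (Theorem 5.4). The condition holds for quasi-left-continuous costs in any filtration. A single free loop can destroy the saddle point when $m=3$ (Example 6.3).

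For $m=2$, the existence of the value and the sufficiency of a sign condition on the jumps are known [11, 12]. To our knowledge the results for $m\ge3$ are new, as is the necessity in the second statement for $m=2$. The main step is Proposition 4.4. It shows that when the switching value is about to explode, each player can nearly secure the payoff that would result if both moved at once into the class of free loops.

Section 2 defines the game and the switching problem, and Section 3 lists the assumptions. The value is obtained in Section 4 and the saddle point in Section 5. Section 6 contains the examples.

## 2 Preliminaries

### 2.1 The meeting game

Let $(\Omega,\mathcal F,\mathsf P)$ be a complete probability space with a filtration $(\mathcal F_t)_{0\le t\le T}$ satisfying the usual conditions, where $T<\infty$. For a stopping time $\theta\le T$, let $\mathcal T_\theta$ be the set of stopping times with values in $[\theta,T]$.

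The set of modes is $\mathbb I=\{0,\dots,m-1\}$, with $m\ge2$. Mode $x$ has a profit rate $\psi_x$ and a terminal reward $\Gamma_x$. A switch from $x$ to $y$ at time $t<T$ costs $\gamma_{xy}(t)$, which may be negative, and $\gamma_{xx}=0$.

**Definition 2.1 (Plays).** A *play* from $(\theta,i,j)$ is a sequence $(\tau_n,x_n,y_n)_{n\ge0}$ which starts at $(\theta,i,j)$ and has the following properties.

- $\tau_{n+1}\in\mathcal T_{\tau_n}$, and the modes $x_n$ of $MAX$ and $y_n$ of $MIN$ are $\mathcal F_{\tau_n}$-measurable.
- At stage $n\ge1$, exactly one of the two modes changes if $\tau_n<T$, and neither changes if $\tau_n=T$.
- If $x_n=y_n$, then $\tau_{n+1}=T$.

The play is *finite* if a.s. $\tau_n=T$ for some $n$. It is *bounded* if this $n$ can be taken deterministic.

The amount paid to $MAX$ in the first $n$ stages is
$$
R_n=\sum_{k=1}^n\Big(\int_{\tau_{k-1}}^{\tau_k}(\psi_{x_{k-1}}-\psi_{y_{k-1}})\,ds-\gamma_{x_{k-1}x_k}(\tau_k)+\gamma_{y_{k-1}y_k}(\tau_k)\Big)+(\Gamma_{x_n}-\Gamma_{y_n})\mathbf 1_{\{\tau_n=T\}}.
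$$
For a bounded play we write $R$ for the final value of $R_n$.

**Definition 2.2 (Strategies).** A *strategy* assigns a proposal to each initial segment $(\tau_k,x_k,y_k)_{k\le n}$ of a play. The proposal consists of a time $\sigma\in\mathcal T_{\tau_n}$ and an $\mathcal F_\sigma$-measurable new mode for the player. The choice $\sigma=T$ means no switch, and it is compulsory after a meeting.

A play *follows* the strategy if always $\tau_{n+1}\le\sigma$, and every switch of that player is the proposed one, made at the proposed time. The strategy is *admissible* if the player switches finitely often, a.s., in every play that follows it.

Admissible strategies $\mathfrak a$ of $MAX$ and $\mathfrak b$ of $MIN$ generate a finite play. At each stage the earlier proposal is carried out, and that of $MIN$ in case of a tie. We put
$$
\underline D(\mathfrak a,\mathfrak b)=\liminf_{n\to\infty}\mathsf E[R_n\mid\mathcal F_\theta],\qquad \overline D(\mathfrak a,\mathfrak b)=\limsup_{n\to\infty}\mathsf E[R_n\mid\mathcal F_\theta].
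$$
If $\sup_n|R_n|$ is integrable, both are the conditional expectation of the total payoff. In general we judge each player by the less favourable of the two.

**Definition 2.3 (Value and Nash equilibrium).** The lower and upper values are
$$
V^-=\operatorname*{ess\,sup}_{\mathfrak a}\operatorname*{ess\,inf}_{\mathfrak b}\underline D(\mathfrak a,\mathfrak b)\ \le\ V^+=\operatorname*{ess\,inf}_{\mathfrak b}\operatorname*{ess\,sup}_{\mathfrak a}\overline D(\mathfrak a,\mathfrak b),
$$
taken over admissible strategies. If they agree, the game is *fair* and their common value is denoted by $V^{ij}_\theta$. An admissible pair $(\mathfrak a^*,\mathfrak b^*)$ is a *saddle point*, or Nash equilibrium, if
$$
\overline D(\mathfrak a,\mathfrak b^*)\le\underline D(\mathfrak a^*,\mathfrak b)\qquad\text{for all admissible }\mathfrak a,\mathfrak b.
$$

For $m=2$ the first switch ends the game, so a strategy is simply a stopping time. With $\gamma_{10}=\gamma_+$, $\gamma_{01}=\gamma_-$, $\psi_0=0$ and $\Gamma_0=0$, the game from $(t,1,0)$ is exactly that of [15].

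### 2.2 Multi-mode optimal switching

A *control* from $(\theta,i)$ is a sequence $\alpha=(\tau_n,\iota_n)_{0\le n\le r}$, with $r$ deterministic, which starts at $(\theta,i)$. Here $\tau_{n+1}\in\mathcal T_{\tau_n}$ and $\iota_n$ is an $\mathcal F_{\tau_n}$-measurable mode. Steps that leave the mode unchanged are allowed. For $\rho\in\mathcal T_\theta$, let $u^\alpha(\rho)$ be the mode reached by the switches made strictly before $\rho$, and let
$$
G^\alpha(\rho)=-\sum_{n=1}^r\gamma_{\iota_{n-1}\iota_n}(\tau_n)\mathbf 1_{\{\tau_n<\rho\}}
$$
be the *gain* from these switches. The switching values are
$$
Y^i_\theta=\operatorname*{ess\,sup}_\alpha J(\alpha),\qquad J(\alpha)=\mathsf E\Big[\int_\theta^T\psi_{u^\alpha(s)}(s)\,ds+G^\alpha(T)+\Gamma_{u^\alpha(T)}\Bigm|\mathcal F_\theta\Big].
$$
They may be infinite. By dominated convergence, the larger class of controls used in [15, 16] gives the same supremum.

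For a finite set $\pi\subset[0,T]$ containing $0$ and $T$, let $Y^{\pi,i}_\theta$ be the value when switching is restricted to the times in $\{\theta\}\cup\pi$. It is computed by backward induction and is integrable under Assumption 3.1 below.

## 3 Notation and assumptions

### 3.1 Notation

We write $|\gamma|=\max_{x,y}|\gamma_{xy}|$, and
$$
\lambda_{xy}=\gamma_{xy}+\gamma_{yx}
$$
for the cost of a round trip. A *loop* is a closed sequence of switches. It is *simple* if it visits no mode twice. Every sequence of switches splits into simple loops and one path without repeated modes. For the general theory of processes we refer to [2].

### 3.2 Assumptions

**Assumption 3.1 (in force throughout).** Each $\psi_x$ is progressively measurable with $\mathsf E\int_0^T|\psi_x|\,dt<\infty$. Each $\Gamma_x$ is integrable and $\mathcal F_T$-measurable. Each $\gamma_{xy}$ is adapted, càdlàg and of class $[D]$. For all modes $x,y,z$,
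$$
\gamma_{xz}\le\gamma_{xy}+\gamma_{yz},\qquad \Gamma_x\ge\Gamma_y-\gamma_{xy}(T).\tag{3.1}
$$

By (3.1), $\lambda(t)$ is a pseudo-metric on $\mathbb I$, and at time $t$ a loop through $x$ and $y$ costs at least $\lambda_{xy}(t)$. The relation $\lambda_{xy}(t)=0$ is thus an equivalence relation. We call its classes with at least two elements the *free classes* of $\gamma(t)$. The free classes of $\gamma(t-)$ are defined in the same way.

**Assumption 3.2 (for Section 4).** Almost surely, for every $t$, each of $\gamma(t)$ and $\gamma(t-)$ has at most one free class.

**Assumption 3.3 (for Section 5).** Almost surely, for every $t$, neither $\gamma(t)$ nor $\gamma(t-)$ has a free class.

Assumption 3.2 is automatic when $m\le3$, and it follows from Assumption 3.3.

### 3.3 A normalisation

Put $\Psi_x(t)=\int_0^t\psi_x\,ds$. Replace $\gamma_{xy}$ by $\gamma_{xy}+\Psi_y-\Psi_x$, $\Gamma_x$ by $\Gamma_x+\Psi_x(T)$, and $\psi$ by $0$. This preserves the assumptions and adds $\Psi_i(\theta)$ to $J$. It adds
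$$
(\Psi_i-\Psi_j)(\theta)-(\Psi_{x_n}-\Psi_{y_n})(\tau_n)\mathbf 1_{\{\tau_n<T\}}
$$
to $R_n$. For a finite play, the conditional expectation of the last term tends to zero. All statements below are unaffected by this change, so **in the proofs we take $\psi=0$**.

The Snell envelope of $|\gamma|$ is of class $[D]$. Its Doob–Meyer decomposition provides a uniformly integrable martingale $Z\ge|\gamma|$, which we fix.

## 4 Existence of a value via optimal switching

### 4.1 Securing a payoff

A strategy of $MAX$ from $(\theta,i,j)$ *secures* an $\mathcal F_\theta$-measurable random variable $w$ if $\mathsf E[R\mid\mathcal F_\theta]\ge w$ for every bounded play that follows it. This notion does not involve the rule for ties. Exchanging the players turns the game from $(\theta,i,j)$ into the game from $(\theta,j,i)$ with the opposite payoff. Every statement about what $MAX$ can secure therefore has a counterpart for $MIN$.

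A strategy is *elementary* if it makes a bounded number of switches, each either at one of finitely many fixed stopping times or at the time of a switch by the opponent. Elementary strategies are admissible. All strategies that we construct are given by pathwise rules, so they can be pasted over events and concatenated at stopping times.

A player *closes* the game by proposing an immediate switch to the opponent's current mode, and repeating this proposal until the game is over.

**Lemma 4.1.**

1. If a strategy secures $w$, then $\liminf_n\mathsf E[R_n\mid\mathcal F_\theta]\ge w$ for every finite play that follows it.
2. Closing from $(\theta,i,j)$ gives $R\ge-\gamma_{ij}(\theta)$ in every bounded play.

*Proof.* For the first claim, keep the first $n$ stages of the play. If the game is not over, let $MIN$ then switch to $x_n$ at time $\tau_n$. The resulting play is bounded, follows the strategy, and pays $R_n+\gamma_{y_nx_n}(\tau_n)\mathbf 1_{\{\tau_n<T\}}$. The conditional expectation of the last term is bounded in modulus by $\mathsf E[Z_T\mathbf 1_{\{\tau_n<T\}}\mid\mathcal F_\theta]$, which decreases to zero.

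For the second claim, on $\{\theta<T\}$ all switches take place at time $\theta$. If the meeting occurs in mode $y$, then $R\ge\gamma_{jy}(\theta)-\gamma_{iy}(\theta)\ge-\gamma_{ij}(\theta)$. On $\{\theta=T\}$ use the terminal condition in (3.1). ∎

Fix $\theta$. Call $\nu\in\mathcal T_\theta$ *tame* if $\mathsf E\,G^\alpha(\nu)$ is bounded above over all controls $\alpha$ starting at time $\theta$. For tame $\nu$ and an integrable $\mathcal F_\nu$-measurable vector $\xi$, put
$$
J^{\nu,\xi}(\alpha)=\mathsf E\big[G^\alpha(\nu)+\xi_{u^\alpha(\nu)}\mid\mathcal F_\theta\big],\qquad Y^i_\theta(\nu,\xi)=\operatorname*{ess\,sup}_\alpha J^{\nu,\xi}(\alpha).
$$
The family under the supremum is directed upwards. Hence $Y^i_\theta(\nu,\xi)$ is integrable and is the increasing limit of $J^{\nu,\xi}$ along a sequence of controls.

The next lemma uses the familiar device of letting one control copy another after they meet; compare [10].

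**Lemma 4.2.** Let $\nu$ and $\xi$ be as above, and let $\Delta\ge0$ be integrable and $\mathcal F_\nu$-measurable. Suppose that from each position $(\nu,x,y)$, $MAX$ has an elementary strategy securing $\xi_x-\xi_y-\Delta$. Then, for every control $\alpha$ from $(\theta,i)$, he has an elementary strategy from $(\theta,i,j)$ securing
$$
J^{\nu,\xi}(\alpha)-Y^j_\theta(\nu,\xi)-\mathsf E[\Delta\mid\mathcal F_\theta].
$$

*Proof.* $MAX$ carries out $\alpha$ before $\nu$ and uses the given strategies from $\nu$ onwards. Take a bounded play that follows this rule. Let $\beta$ be the control from $(\theta,j)$ which makes the switches of $MIN$ and, after a meeting, the remaining switches of $\alpha$.

The payments made before $\nu$ add up to $G^\alpha(\nu)-G^\beta(\nu)$. The position $(x,y)$ reached before $\nu$ satisfies $\xi_x-\xi_y=\xi_{u^\alpha(\nu)}-\xi_{u^\beta(\nu)}$, both sides being zero after a meeting. Therefore
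$$
\mathsf E[R\mid\mathcal F_\theta]\ge J^{\nu,\xi}(\alpha)-J^{\nu,\xi}(\beta)-\mathsf E[\Delta\mid\mathcal F_\theta].
$$
Since $J^{\nu,\xi}(\beta)\le Y^j_\theta(\nu,\xi)$, the claim follows. ∎

### 4.2 Explosion of the switching value

The tame times exhaust a maximal stochastic interval. This is a multi-mode analogue of the Mokobodzki intervals of Klimsiak and Rzymowski [12].

**Lemma 4.3.**

1. Let $\nu$ be tame, let $\rho\in\mathcal T_\nu$, and let $c$ be an $\mathcal F_\nu$-measurable mode. If $\mathsf E\,G^\alpha(\rho)$ is bounded above over the controls from $(\nu,c)$, then $\rho$ is tame.
2. There are tame times $\rho_1\le\rho_2\le\cdots$ such that every tame $\rho$ satisfies $\rho\le\rho_k$ for some $k$, a.s.

*Proof.* Split a control at $\nu$. Its second part becomes a control from $(\nu,c)$ after one additional switch at $\nu$, which changes the expected gain by at most $\mathsf EZ_T$. This proves the first claim.

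The same splitting shows that the maximum of two tame times is tame, and $\theta$ itself is tame. Let $\zeta$ be the essential supremum of the tame times. Choose tame $\rho_k\uparrow\zeta$ such that $\mathsf P(\rho_k=\zeta)$ increases to the supremum of $\mathsf P(\rho=\zeta)$ over tame $\rho$. Then $\{\rho=\zeta\}\subset\bigcup_k\{\rho_k=\zeta\}$ a.s. for every tame $\rho$. On $\{\rho<\zeta\}$ the second claim is immediate. ∎

**Proposition 4.4.** Suppose that Assumption 3.2 holds, and let $\varepsilon>0$. There are a tame time $\nu$ and integrable $\mathcal F_\nu$-measurable $\xi$ and $\Delta\ge0$, with $\mathsf E\Delta\le\varepsilon$, such that from every position $(\nu,x,y)$, $MAX$ has an elementary strategy securing $\xi_x-\xi_y-\Delta$.

*Proof.* **Step 1: the time $\nu$ and an almost free class.** Take $\rho_k\uparrow\zeta$ from Lemma 4.3. Fix $\eta\in(0,1)$ and $k$, to be chosen at the end, and put $\nu=\rho_k$.

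Let $B\in\mathcal F_\nu$ be the event that $\nu<T$, that $|\gamma(\nu)|\le1/\eta$, and that some non-empty $C\subset\mathbb I$ satisfies
$$
\lambda_{xy}(\nu)\le\eta\ \text{ for }x,y\in C,\qquad \lambda_{xy}(\nu)\ge(m+4)\eta\ \text{ for all other pairs }x\ne y.\tag{4.1}
$$
On $B$, choose such a set $C$ and a mode $c\in C$ in an $\mathcal F_\nu$-measurable way, and put
$$
\nu'=\inf\{t\ge\nu:|\gamma(t)-\gamma(\nu)|>\eta\}\wedge T.
$$
Off $B$ put $\nu'=\nu$ and $c=0$. Let $N=B\cap\bigcup_l\{\rho_l\ge\nu'\}$. We claim that
$$
\lim_{\eta\downarrow0}\limsup_{k\to\infty}\mathsf P(\{\nu<T\}\setminus B)=0,\qquad \lim_{k\to\infty}\mathsf P(N)=0\ \text{ for each }\eta.\tag{4.2}
$$

Only the event $\{\rho_l<T\text{ for all }l\}$ matters for these limits. On it, $\gamma(\rho_k)$ converges to a matrix $\gamma^*$, equal to $\gamma(\zeta)$ or $\gamma(\zeta-)$, which has at most one free class. Suppose that $|\gamma^*|<1/\eta$ and that all positive round-trip costs of $\gamma^*$ exceed $(m+4)\eta$. Then $B$ occurs for all large $k$, with $C$ equal to that class, or to a singleton if there is none. This proves the first limit.

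If $\rho_k=\zeta$ for large $k$, then $\nu'>\zeta$ on $B$ for such $k$, by right-continuity. Otherwise $\rho_l<\zeta$ for all $l$, and $\nu'\ge\zeta$ on $B$ for large $k$, because $\gamma$ has a left limit at $\zeta$. In both cases $N$ fails for large $k$. This proves the second limit.

Put $\xi=\Gamma$ on $\{\nu=T\}$, $\xi_x=-\gamma_{xc}(\nu)$ on $B$, and $\xi=0$ elsewhere. On $\{\nu<T\}\setminus B$, $MAX$ closes at once and secures $-Z_\nu$. The rest of the construction takes place on $B$.

**Step 2: reduced costs.** Define
$$
\tilde\gamma_{xy}(t)=\gamma_{xy}(t)+\xi_x-\xi_y,\qquad \tilde\Gamma_x=\Gamma_x-\xi_x.
$$
These data satisfy (3.1) and give every loop the same cost as before. In the game from $(\nu,x,y)$ their total payoff is $\tilde R=R-(\xi_x-\xi_y)$. We write $\tilde G$ for reduced gains.

At time $\nu$ the reduced costs are non-negative by (3.1), and $\tilde\gamma_{xc}(\nu)=0$. In particular $\tilde\gamma_{xy}(\nu)\le\lambda_{xy}(\nu)\le2/\eta$. If $y\in C$, then $\tilde\gamma_{xy}(\nu)\le\tilde\gamma_{cy}(\nu)\le\eta$. If $x\in C$ and $y\notin C$, then $\tilde\gamma_{xy}(\nu)=\lambda_{xy}(\nu)-\tilde\gamma_{yx}(\nu)\ge(m+3)\eta$. Hence, throughout $[\nu,\nu')$,
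$$
-\eta\le\tilde\gamma_{xy}\le3/\eta,\qquad \tilde\gamma_{xy}\le2\eta\ \text{ if }y\in C,\qquad \tilde\gamma_{xy}\ge(m+2)\eta\ \text{ if }x\in C,\ y\notin C.\tag{4.3}
$$
This has two pathwise consequences.

**(A)** *A sequence of switches during $[\nu,\nu')$, each leaving a mode outside $C$, has reduced cost at least $-m\eta$.* Indeed, each of its simple loops costs at least $(m+4)\eta-m\eta>0$ by (4.1). The remaining path has fewer than $m$ switches.

**(B)** *For $\rho\in[\nu,\nu']$ and any control from $(\nu,c)$, there is a control confined to $C$ whose reduced gain before $\rho$ is at least as large.* By (4.3) and (A), an excursion out of $C$, completed or not, costs at least $2\eta$. Replace it by waiting and, if it is completed, by a direct switch at the time of return. That switch costs at most $2\eta$.

**Step 3: discrete switching inside $C$.** For $n\ge1$ let $t_l=(\nu+lT2^{-n})\wedge\nu'$, $0\le l\le2^n$. These grids are nested. For $x\in C$ define $H^x_l=0$ on $\{t_l=\nu'\}$, and otherwise, by backward induction,
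$$
H^x_l=\max_{y\in C}\Big(\mathsf E[H^y_{l+1}\mid\mathcal F_{t_l}]-\tilde\gamma_{xy}(t_l)\Big).
$$
These variables are bounded. The triangle inequality and (4.3) give $|H^x_l-H^y_l|\le2\eta$. Consequently
$$
\kappa_l:=H^c_l-\mathsf E[H^c_{l+1}\mid\mathcal F_{t_l}]\in[0,3\eta].
$$
Put $K^n(t)=\sum_l\kappa_l\mathbf 1_{\{t_l<t\}}$. Let $\alpha^n$ be the control from $(\nu,c)$ which selects a maximiser at each $t_l<\nu'$.

Let $\alpha$ be any control from $(\nu,c)$ which is confined to $C$ and switches on the $n$th grid. Then $\tilde G^\alpha(t_l)+H_l^{u^\alpha(t_l)}$ is a supermartingale in $l$, and it is a martingale for $\alpha=\alpha^n$. The sequence $H^c_l+K^n(t_l)$ is also a martingale. For a stopping time $\rho\in[\nu,\nu']$, apply optional sampling at the first index $l$ with $t_l\ge\rho$. This gives
$$
\mathsf E[\tilde G^\alpha(\rho)\mid\mathcal F_\nu]\le\mathsf E[K^n(\rho)\mid\mathcal F_\nu]+2\eta,\qquad \mathsf E[\tilde G^{\alpha^n}(\rho)\mid\mathcal F_\nu]\ge\mathsf E[K^n(\rho)\mid\mathcal F_\nu]-2\eta.\tag{4.4}
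$$

Let $\sigma_n$ be the first $t_l$ at which $K^n(t_l)\ge3/\eta$ or $t_l=\nu'$. On $B$ we have $\sigma_n>\nu$ and $K^n(\sigma_n)\le3/\eta+3\eta$.

**Step 4: for some $n$ the level $3/\eta$ is reached early.** We show that
$$
\liminf_{n\to\infty}\mathsf P(B\cap\{\sigma_n=\nu'\})\le\mathsf P(N).\tag{4.5}
$$
The idea of extracting one localising time from a sequence of them by weak compactness comes from [1].

For $p\le n$, the control $\alpha^p$ switches on the $n$th grid. Both parts of (4.4) then give
$$
\mathsf EK^p(\sigma_n)\le\mathsf EK^n(\sigma_n)+4\eta\le L:=3/\eta+7\eta.
$$
Let $X$ be a weak limit in $L^2$ of a subsequence of the indicators of $B\cap\{\sigma_n=\nu'\}$. Since $K^p\ge0$, it follows that $\mathsf E[XK^p(\nu')]\le L$ for every $p$.

Let $M_t=\mathsf E[X\mid\mathcal F_t]$, and for $a>0$ put $\nu_a=\inf\{t\ge\nu:M_t<a\}\wedge\nu'$. On the $p$th grid $\kappa_l$ is $\mathcal F_{t_l}$-measurable, so
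$$
a\,\mathsf EK^p(\nu_a)\le\mathsf E\sum_lM_{t_l}\kappa_l=\mathsf E[XK^p(\nu')]\le L.
$$
By (4.4), $\mathsf E\tilde G^\alpha(\nu_a)\le L/a+2\eta$ for every control confined to $C$ that switches on one of the grids. The bound extends to all controls confined to $C$: postpone each switch to the next grid time, and use right-continuity and bounded convergence. By (B) it holds for all controls from $(\nu,c)$. True and reduced gains differ by at most $2/\eta$, so $\nu_a$ is tame by Lemma 4.3.

A non-negative martingale is a.s. bounded away from zero on the event that its terminal value is positive. On $\{X>0\}\subset B$ we therefore have $\nu_a=\nu'$ for small rational $a$. By Lemma 4.3, $\{X>0\}\subset N$ a.s. Thus $\mathsf EX\le\mathsf P(N)$, which proves (4.5).

Fix $n$ such that $\mathsf P(B\cap\{\sigma_n=\nu'\})\le\mathsf P(N)+\eta$.

**Step 5: the strategy.** On $B$, $MAX$ switches to $c$ at time $\nu$, at reduced cost zero, and then carries out $\alpha^n$. He abandons this plan and closes as soon as $MIN$ is in $C$, and at time $\sigma_n$ at the latest. This strategy is elementary.

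Take a bounded play that follows it. Let $s\le\sigma_n$ be the time at which the plan is abandoned or the game ends. The reduced payoff has three parts.

- The switches of $MAX$ under the plan gain at least $\tilde G^{\alpha^n}(s)-2\eta$. The term $2\eta$ allows for one switch at time $s$ itself.
- The switches of $MIN$ while the plan is in force, including an entry into $C$, contribute at least $-m\eta$ by (A). Switches at time $\sigma_n$ are counted in the next part.
- The rest of the play is controlled by Lemma 4.1(2). If $s<\sigma_n$, then the game is over or $MIN$ is in $C$, so this part is at least $-2\eta$. If $s=\sigma_n<\nu'$, it is at least $-3/\eta\ge-K^n(s)$. If $s=\sigma_n=\nu'$, it is at least $-(Z_{\nu'}+2Z_\nu)$.

Altogether,
$$
\tilde R\ge\tilde G^{\alpha^n}(s)-K^n(s)-(m+4)\eta-(Z_{\nu'}+2Z_\nu)\mathbf 1_{\{\sigma_n=\nu'\}}.
$$
By (4.4), $MAX$ secures $\xi_x-\xi_y-\Delta$ with
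$$
\Delta=(m+6)\eta+Z_\nu\mathbf 1_{\{\nu<T\}\setminus B}+\mathsf E\big[(Z_{\nu'}+2Z_\nu)\mathbf 1_{B\cap\{\sigma_n=\nu'\}}\mid\mathcal F_\nu\big].
$$
The process $Z$ is of class $[D]$. By (4.2) and the choice of $n$, we obtain $\mathsf E\Delta\le\varepsilon$ by taking first $\eta$ small and then $k$ large. ∎

### 4.3 Existence of a value

**Theorem 4.5.** Let Assumption 3.1 hold and let $\theta\in\mathcal T_0$. Suppose that Assumption 3.2 holds (as it always does for $m\le3$), or that the switching values $Y^i_\theta$ are integrable. Then, for all modes $i,j$, the game from $(\theta,i,j)$ is fair and
$$
V^{ij}_\theta=\lim_{\operatorname{mesh}(\pi)\to0}\big(Y^{\pi,i}_\theta-Y^{\pi,j}_\theta\big)\quad\text{in }L^1.\tag{4.6}
$$
In particular $V^{ij}_\theta+V^{jk}_\theta=V^{ik}_\theta$. Each player can approach the value in $L^1$ with elementary strategies. If the switching values are integrable, then $V^{ij}_\theta=Y^i_\theta-Y^j_\theta$.

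*Proof.* Let $\varepsilon>0$. If the switching values are integrable, then $T$ is tame, and we take $\nu=T$, $\xi=\Gamma$ and $\Delta=0$. Otherwise we take $\nu$, $\xi$ and $\Delta$ from Proposition 4.4. Put
$$
W^{ij}=Y^i_\theta(\nu,\xi)-Y^j_\theta(\nu,\xi).
$$
By Lemma 4.2, $MAX$ has an elementary strategy $\mathfrak a$ securing $W^{ij}-e^{ij}$, where $e^{ij}\ge0$ and $\mathsf Ee^{ij}\le2\varepsilon$. Lemma 4.1 and the symmetry between the players give
$$
W^{ij}-e^{ij}\le V^-\le V^+\le W^{ij}+e^{ji}.
$$
Since $\varepsilon$ is arbitrary, this proves everything except (4.6).

Let $\beta$ be a control from $(\theta,j)$ which switches in $\{\theta\}\cup\pi$, and let $MIN$ carry out $\beta$ against $\mathfrak a$. The play is bounded. Write $\lceil s\rceil$ for the first point of $\{\theta\}\cup\pi$ which is not smaller than $s$.

Define a control $\alpha$ from $(\theta,i)$ as follows. Postpone each switch of $MAX$ from its time $s$ to $\lceil s\rceil$, and after the meeting append the remaining switches of $\beta$. These are in the right order, because $\beta$ switches only at grid times. Switches postponed to $T$ can be dropped without loss, by (3.1).

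Suppose that $\mathfrak a$ makes at most $r$ switches, and let $s_1,\dots,s_q$ be its fixed stopping times. Its other switches occur at grid times and are not postponed. Hence
$$
J(\alpha)-J(\beta)\ge W^{ij}-e^{ij}-e(\pi),\qquad e(\pi)=r\sum_{l=1}^q\mathsf E\big[\,|\gamma(\lceil s_l\rceil)-\gamma(s_l)|\bigm|\mathcal F_\theta\big].
$$
The error $e(\pi)$ does not depend on $\beta$. It tends to zero in $L^1$ with the mesh, because $\gamma$ is right-continuous and of class $[D]$. Taking the supremum over $\beta$ gives
$$
Y^{\pi,i}_\theta-Y^{\pi,j}_\theta\ge W^{ij}-e^{ij}-e(\pi).
$$
Exchanging $i$ and $j$ gives the corresponding upper bound. Letting the mesh, and then $\varepsilon$, tend to zero proves (4.6). ∎

**Remark 4.6.** Assumption 3.2 was used only for the matrix $\gamma^*$ in Step 1. Several free classes are therefore harmless at every time other than the explosion of the switching value.

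## 5 Existence of a Nash equilibrium via optimal switching

Assumption 3.3 is in force in this section, so Theorem 4.5 applies.

### 5.1 The Snell envelope

We use the following standard facts [2, 5].

**Proposition 5.1.**

1. An adapted càdlàg process $\Phi$ of class $[D]$ has a càdlàg Snell envelope $U$ of class $[D]$, and $U_\theta=\operatorname{ess\,sup}_{\tau\in\mathcal T_\theta}\mathsf E[\Phi_\tau\mid\mathcal F_\theta]$.
2. If $\theta\le\rho$ are stopping times and $U\ge\Phi+\varepsilon$ on $[\theta,\rho)$ for a constant $\varepsilon>0$, then $U$ is a martingale on $[\theta,\rho]$.
3. An increasing sequence of càdlàg supermartingales which is dominated by a uniformly integrable martingale has a càdlàg supermartingale as its limit.

### 5.2 The value process

Define the *slack* of mode $x$ by
$$
S^x=\min_{y\ne x}\big(V^{xy}+\gamma_{xy}\big).
$$
It is non-negative by Lemma 4.1(2). A switch $x\to y$ is *tight* if $V^{xy}+\gamma_{xy}=0$.

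**Lemma 5.2.** There are adapted càdlàg processes $V^{ij}$ of class $[D]$ which give the value of the game at every stopping time. If $\theta\le\rho$ and $S^i\ge\varepsilon$ on $[\theta,\rho)$ for a constant $\varepsilon>0$, then every $V^{ij}$ is a submartingale on $[\theta,\rho]$.

*Proof.* Let $\lambda_*=\min_{x\ne y}\lambda_{xy}$. Put $\theta_0=0$ and
$$
\theta_{l+1}=\inf\big\{t\ge\theta_l:|\gamma(t)-\gamma(\theta_l)|>1\wedge(\lambda_*(\theta_l)/m)\big\}\wedge T.
$$
Assumption 3.3 gives $\inf_t\lambda_*(t)>0$ a.s., so $\theta_l=T$ for large $l$. A simple loop made during $[\theta_l,\theta_{l+1})$ has non-negative cost. Any sequence of switches during that interval therefore gains at most $Z_{\theta_l}+m$. The gains before $\theta_k$ are thus bounded by one integrable random variable.

Consider the switching problem with horizon $\theta_k$ and terminal reward $\xi=\Gamma\mathbf 1_{\{\theta_k=T\}}$. As in [4, 16], its values with at most $n$ switches are iterated Snell envelopes, and they increase with $n$. By the bound just obtained and Proposition 5.1, their limits $Y^{k,i}$ are càdlàg supermartingales of class $[D]$. By monotone convergence, $Y^{k,i}$ is the Snell envelope of
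$$
\max_{y\ne i}\big(Y^{k,y}_t-\gamma_{iy}(t)\big)\mathbf 1_{\{t<\theta_k\}}+\xi_i\mathbf 1_{\{t\ge\theta_k\}}.
$$

Put $W^{k,ij}=Y^{k,i}-Y^{k,j}$ and $e^k_t=\mathsf E[Z_T\mathbf 1_{\{\theta_k<T\}}\mid\mathcal F_t]$. Apply Lemma 4.2 with $\nu=\theta\vee\theta_k$ and with closing as the continuation strategy. It gives
$$
|V^{ij}_\theta-W^{k,ij}_\theta|\le e^k_\theta\quad\text{on }\{\theta\le\theta_k\}.
$$
The martingales $e^k$ decrease to zero, uniformly in $t$ a.s., by the maximal inequality. Hence $W^{k,ij}$ converges uniformly a.s. to a càdlàg process, which gives the value at every stopping time. It is of class $[D]$ because $-\gamma_{ij}\le V^{ij}\le\gamma_{ji}$.

Now suppose that $S^i\ge\varepsilon$ on $[\theta,\rho)$, and let
$$
\rho^k=\theta\vee\big(\rho\wedge\theta_k\wedge\inf\{t:e^k_t>\varepsilon/2\}\big).
$$
On $[\theta,\rho^k)$ the envelope $Y^{k,i}$ exceeds its obstacle by at least $\varepsilon/2$. It is therefore a martingale on $[\theta,\rho^k]$, while $Y^{k,j}$ is a supermartingale. It follows that
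$$
V^{ij}_\theta\le\mathsf E[V^{ij}_{\rho^k}\mid\mathcal F_\theta]+2e^k_\theta.
$$
Almost surely $\rho^k=\rho$ for large $k$, so $V^{ij}_\theta\le\mathsf E[V^{ij}_\rho\mid\mathcal F_\theta]$. The same argument applies to every subinterval. ∎

For a predictable time $\nu$, define on $\{0<\nu\le T\}$ the expected jump
$$
\delta^{ij}_\nu=\mathsf E[V^{ij}_\nu\mid\mathcal F_{\nu-}]-V^{ij}_{\nu-}.
$$
It inherits the identity $\delta^{ij}_\nu+\delta^{jk}_\nu=\delta^{ik}_\nu$ from $V$.

**Lemma 5.3.**

1. Almost surely, there is no loop of tight switches at any time or at any left limit. In particular, at each time and each left limit some mode has positive slack.
2. For predictable $\nu$ we have $\delta^{xj}_\nu\ge0$ a.s. on $\{S^x_{\nu-}>0\}$.

*Proof.* The terms $V^{xy}$ sum to zero around a loop. A loop of tight switches would therefore cost zero, contrary to Assumption 3.3. If no mode had positive slack, following tight switches would produce such a loop.

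For rational $q\in[0,T)$ and $\varepsilon>0$, let $\rho=\inf\{t\ge q:S^x_t<\varepsilon\}\wedge T$. By Lemma 5.2, $V^{xj}$ is a submartingale on $[q,\rho]$. Hence $\delta^{xj}_\nu\ge0$ on $\{q<\nu\le\rho\}\in\mathcal F_{\nu-}$. Countably many of these events cover $\{S^x_{\nu-}>0\}$. ∎

### 5.3 Existence of a Nash equilibrium

The *first switching time* of mode $x$ after $\theta$ is
$$
\tau^x(\theta)=\inf\{t\ge\theta:S^x_t=0\}\wedge T.
$$
In the *first switching strategy*, a player who is in mode $x$ at time $\tau_n$ proposes the time $\tau^x(\tau_n)$ and the smallest mode to which a switch is then tight.

This strategy is admissible. Suppose that the player switched infinitely often, at times increasing to $t$. The switches used infinitely often would all be tight at $t$, or all be tight at $t-$. They would contain a loop, contrary to Lemma 5.3.

**Theorem 5.4.** Under Assumptions 3.1 and 3.3, the following statements are equivalent.

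**(a)** The game has a saddle point from every position $(\theta,i,j)$.

**(b)** The two first switching strategies form a saddle point from every position.

**(c)** For all modes $i,j$ and every predictable time $\nu$, we have $\delta^{ij}_\nu\ge0$ a.s. on the event that $0<\nu\le T$ and $S^i>0$ throughout some interval $(\nu-h,\nu)$, $h>0$.

They hold whenever
$$
\mathsf E[\gamma_{xy}(\nu)\mid\mathcal F_{\nu-}]\le\gamma_{xy}(\nu-)\quad\text{for all }x,y\text{ and all predictable }\nu\text{ with }0<\nu\le T,\tag{5.1}
$$
and in particular when the costs are quasi-left-continuous.

*Proof.* Clearly (b) implies (a).

**(c) implies (b).** We first show that $V^{ij}$ is a submartingale on $[\theta,\tau^i(\theta)]$. Let $\mathcal R$ be the set of stopping times $\rho\in[\theta,\tau^i(\theta)]$ such that $V^{ij}$ is a submartingale on $[\theta,\rho]$. It contains $\theta$ and is closed under maxima.

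Suppose that $\rho_n\in\mathcal R$ and $\rho_n\uparrow\rho$. Let $\nu=\rho$ on $\{\rho_n<\rho\text{ for all }n\}$ and $\nu=\infty$ elsewhere. This time is predictable, and
$$
V^{ij}_{t\wedge\rho}=\lim_{n\to\infty}V^{ij}_{t\wedge\rho_n}+(V^{ij}_\nu-V^{ij}_{\nu-})\mathbf 1_{\{\nu\le t\}}.
$$
The first term is a submartingale from $\theta$ onwards, by uniform integrability. The second is a submartingale by (c), since $S^i>0$ on $[\theta,\nu)$ when $\nu$ is finite. So $\rho\in\mathcal R$.

It follows that $\mathcal R$ has a largest element $\hat\rho$. On $\{\hat\rho<\tau^i(\theta)\}$ we have $S^i_{\hat\rho}>0$. If this event had positive probability, right-continuity and Lemma 5.2 would give a larger element of $\mathcal R$. Thus $\hat\rho=\tau^i(\theta)$.

Now take a bounded play that follows the first switching strategy of $MAX$, and put
$$
X_n=R_n+V^{x_ny_n}_{\tau_n}\mathbf 1_{\{\tau_n<T\}}.
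$$
The increment $X_{n+1}-X_n$ is the increment of $V^{x_ny_n}$ over $[\tau_n,\tau_{n+1}]$, plus a term due to the switch. The former has non-negative conditional mean: it vanishes after a meeting, and otherwise $\tau_{n+1}\le\tau^{x_n}(\tau_n)$.

A switch $x\to x'$ of $MAX$ contributes $-(V^{xx'}+\gamma_{xx'})=0$. A switch $y\to y'$ of $MIN$ contributes $V^{yy'}+\gamma_{yy'}\ge0$. So $X$ is a submartingale, and the strategy secures $V^{ij}_\theta$. Lemma 4.1 and symmetry give (b).

**(a) implies (c).** Suppose that (c) fails for some $i$, $j$ and $\nu$. On the exceptional event, some mode $x$ has $S^x_{\nu-}>0$. For this mode Lemma 5.3 gives $\delta^{ix}_\nu=\delta^{ij}_\nu-\delta^{xj}_\nu<0$. After changing $j$ we may therefore assume that $S^j_{\nu-}>0$ on a part of the exceptional event which has positive probability. Necessarily $j\ne i$.

There are then a rational $q$ and $\varepsilon>0$ such that, with $\rho=\tau^i(q)\wedge\inf\{t\ge q:S^j_t<\varepsilon\}$,
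$$
\mathsf P\big(q<\nu\le\rho,\ \delta^{ij}_\nu<0\big)>0.\tag{5.2}
$$
By Lemma 5.2, $V^{ij}=-V^{ji}$ is a supermartingale on $[q,\rho]$.

Let $\mathfrak a^*$ belong to a saddle point from $(q,i,j)$, and let $\tau$ be the time of its first proposal. On $\{\tau<\rho\}$, a switch to $y$ leaves $MAX$ with
$$
V^{yj}_\tau-\gamma_{iy}(\tau)\le V^{ij}_\tau-S^i_\tau.
$$
Let $MIN$ wait for this switch or for $\rho$, whichever comes first, and then use the almost optimal strategies of Theorem 4.5. The strategy $\mathfrak a^*$ yields at least $V^{ij}_q$ against each of these. Letting their errors tend to zero, we obtain
$$
\mathsf EV^{ij}_q\le\mathsf EV^{ij}_{\tau\wedge\rho}-\mathsf E\big[S^i_\tau\mathbf 1_{\{\tau<\rho\}}\big].
$$
Since $S^i>0$ on $[q,\rho)$, the supermartingale property forces $\tau\ge\rho$ a.s. and $\mathsf EV^{ij}_\rho=\mathsf EV^{ij}_q$. Then $V^{ij}$ is a martingale on $[q,\rho]$, which contradicts (5.2).

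**(5.1) implies (c).** Write $\delta^{xy}_\nu=d^x-d^y$, where $d^x=\delta^{x0}_\nu$. By Lemma 5.3, every mode with positive slack at $\nu-$ maximises $d$. If $x\to y$ is tight at $\nu-$, then $V^{xy}_\nu\ge-\gamma_{xy}(\nu)$ and (5.1) give
$$
d^x-d^y\ge\gamma_{xy}(\nu-)-\mathsf E[\gamma_{xy}(\nu)\mid\mathcal F_{\nu-}]\ge0.
$$
Start from any mode and follow switches that are tight at $\nu-$. There is no loop of them, so we arrive at a mode with positive slack. Hence every mode maximises $d$, and all the $\delta^{xy}_\nu$ vanish. ∎

**Remark 5.5.** Theorem 4.4 of [15] is a special case, with the strict inequality $\gamma_++\gamma_->0$ understood to hold for all $t$ outside one null set. Quasi-left-continuity carries that inequality over to left limits, and it implies (5.1). The switching values there are integrable, so $V^{10}=Y^1-Y^0$ by Theorem 4.5. The times $\tau^1(t)$ and $\tau^0(t)$ are then the first switching times of [15].

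**Remark 5.6.** Theorem 5.4 needs neither a quasi-left-continuous filtration nor finite switching values. The first switching times depend only on the differences $V^{ij}$, and (4.6) defines these even when every $Y^i$ is infinite.

## 6 Examples

### 6.1 An infinite switching value

**Example 6.1.** Take a Brownian filtration, $m=2$, $T=2$, $\psi=0$ and $\Gamma=0$. Let $Q$ be an $\mathcal F_1$-measurable positive integer with $\mathsf EQ=\infty$. Put $h_t=\sin(2\pi Qt)\mathbf 1_{\{t\ge1\}}$ and
$$
\gamma_{01}=1+2h,\qquad\gamma_{10}=1-2h.
$$
The costs are bounded and continuous, and a round trip at a single instant costs $2$. Switching at the extrema of $h$ nevertheless earns $2$ per period. Hence $Y^0_0=Y^1_0=\infty$.

Finiteness of the switching values thus does not follow from the other assumptions of [15]. Theorems 4.5 and 5.4 still apply.

### 6.2 The role of free loops

In the next two examples the filtration is trivial and $\psi=0$. Partition $\mathbb I$ into blocks, and write $x\sim y$ for modes in the same block. Given continuous functions $\phi_x$ with $\phi_x(0)=0$, put
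$$
\gamma_{xy}=\phi_y-\phi_x+\mathbf 1_{\{x\not\sim y\}},\qquad\Gamma_x=\phi_x(T).
$$
Assumption 3.1 holds, and at all times the free classes are the blocks with at least two elements. By the telescoping of Section 3.3, a player in mode $x$ earns the increments of $\phi_x$ and pays $1$ for each change of block.

Let $f$ be continuous on $[0,T]$ with $f(0)=0$. Suppose that it is linear, with non-zero slopes of alternating sign, on consecutive intervals that accumulate at $T$. Put $v=\int_0^T(f')^+dt$.

**Example 6.2 (Two free classes and no value).** Take any partition with at least two free classes, labelled so that $0\sim1\not\sim2\sim3$. Let $\phi_1=\phi_3=f$ with $v=\infty$, and let all other $\phi_x$ vanish. Consider the game from $(0,0,2)$, and fix an admissible strategy $\mathfrak a$ of $MAX$.

Let $MIN$ hold mode $3$ while $f$ rises and mode $2$ while it falls. No mode earns at a higher rate, so his lead over $MAX$ never decreases. If the players meet, then $MAX$ has changed block and the payoff is at most $-1$.

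If they never meet, $MAX$ switches finitely often by admissibility, so the lead of $MIN$ tends to infinity. In that case let $MIN$ close as soon as his lead reaches $2$. Closing costs him at most $1$, and the payoff is again at most $-1$.

In both cases $MIN$ needs only a finite list of switches, which defines an admissible reply to $\mathfrak a$. Thus $V^-\le-1$. The same argument with the players exchanged gives $V^+\ge1$.

**Example 6.3 (One free class and no saddle point).** Take $m=3$ with blocks $\{0,1\}$ and $\{2\}$. Let $\phi_1=f$ with $v<1$, and let $\phi_0=\phi_2=0$. Then $Y^0_0=v$ and $Y^2_0=0$, so $V^{02}_0=v$ by Theorem 4.5.

If $MIN$ never switches, $MAX$ earns strictly less than $v$ with any finite number of switches. There is no saddle point, although the costs are continuous.

## 7 Conclusion

The relation between Dynkin games and optimal switching extends to finitely many modes, and it survives when the switching problem has infinite value. For data satisfying Assumption 3.1, the meeting game is fair if there is never more than one free class, at any time or left limit. Its value is then the limit of differences of discrete-time switching values. An individual game may be fair without this condition, but Example 6.2 shows that no other pattern of free loops guarantees it. In particular, three is the largest number of modes for which every such game is fair.

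In the absence of free loops, Theorem 5.4 determines exactly when saddle points exist from all positions, and shows that the first switching times then supply them. We have not characterised the existence of saddle points when free loops are present.
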